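# A Short Proof of the DirMixE Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** DirMixE trains a mixture of experts on $N$ examples and $M$ sampled label distributions, and penalizes the semi-variance of the resulting losses. Its main theorem, due to Yang et al., bounds the risk of every model in an induced subclass by the empirical risk, a semi-variance term, and errors of order $1/M$ and $1/\sqrt N$. We give a short proof whose only probabilistic tool is Markov's inequality. The key point is that a mean plus a small multiple of the upper semideviation is a weighted average. The weights can be fixed before the examples are drawn, so a single one-sided estimate controls the mean and the semi-variance together. The proof also gives explicit constants and a version with coefficient one on the empirical risk.

## 1 Introduction

In test-agnostic long-tail recognition [3], a classifier is trained on imbalanced data and evaluated under an unknown label distribution. Yang et al. [1], [2] model that distribution as a draw from a meta-distribution. Their method, DirMixE, therefore has two sources of sampling error: the examples and the label distributions. Their main result [1, Thm. 3] controls both.

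The proof in [1, App. F] is prepared by seven lemmas. It conditions on low-loss events and imports a uniform empirical Bernstein theorem [5]. It then uses $2M$ further uniform deviation bounds to compare the semi-variance of the true losses with that of the training losses. We replace this argument with three observations.

First, the mean and the semi-variance **need not be estimated separately**. The combination that occurs in the bound is the expectation of one nonnegative function of a single example.

Second, only **one side** of each deviation matters. Truncating the loss decreases its empirical mean and variance, so truncation can replace conditioning.

Third, the loss is **multiplicatively stable** in the logits. One cover at constant scale then makes the bound uniform, with no additive discretization error.

## 2 Related Work

**Test-Agnostic Recognition.** The setting comes from [3], and the logit-adjusted loss from [4]. DirMixE appeared in [2], and the induced subclass was added in the extended version [1]. The proof in [1] is the only earlier one known to us.

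**Variance-Based Concentration.** Maurer and Pontil [5] prove empirical Bernstein bounds using self-bounding functions, and make them uniform by a double-sample argument. We use the more elementary route through $\log(1+x)\ge x-x^2$, found in [6, Lem. 1] and [7, Thm. 1.1]. The lower-tail estimate that we use for nonnegative variables is that of Maurer [8].

**Risk Measures.** The monotonicity and the dual representation of mean–semideviation functionals are classical [9], [10]. The closest use of duality in learning theory that we know is by Mhammedi et al. [11], who reduce the estimation of conditional value at risk to that of an expectation. Duchi and Namkoong [12] relate variance penalties to reweighting.

**Multiplicative Stability.** Ji et al. [13, Lem. A.1] use this property of the binary logistic loss. Our Lemma 1 is its multiclass form.

These ingredients are known, and we reprove each one where it is needed. Our contribution is to combine them so that the separate analysis of the semi-variance disappears.

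## 3 Problem Formulation

There are $C$ classes and finitely many experts. An example $z=(x,y)$ has law $\mathcal D$, with positive class probabilities $P_{tr}[c]$. A *task* $\tau=(P,\xi)$ consists of a positive label distribution $P$, drawn from the meta-distribution $\mathcal E$, and the index $\xi$ of the expert assigned to it. With $q_c=P[c]/P_{tr}[c]$, the logit-adjusted loss of a model $f$ is

$$
\ell_f(z,\tau)=\log\Big(1+\sum_{c\ne y}\frac{q_y}{q_c}\,e^{f^{(\xi)}_c(x)-f^{(\xi)}_y(x)}\Big). \tag{1}
$$

Its marginal means and its risk are

$$
g_f(z)=\mathbb E_\tau\,\ell_f(z,\tau),\qquad h_f(\tau)=\mathbb E_z\,\ell_f(z,\tau),\qquad R(f)=\mathbb E_{z,\tau}\,\ell_f(z,\tau).
$$

We write $R_{\mathcal E'}(f)$ for the risk when $P$ is drawn from $\mathcal E'$ and the conditional law of $\xi$ given $P$ is unchanged. The distance $\|\mathcal E-\mathcal E'\|_\infty$ refers to densities on the simplex.

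**Empirical Quantities.** We observe two independent i.i.d. samples, $\mathcal S=(z_1,\dots,z_N)$ and $\mathcal P=(\tau_1,\dots,\tau_M)$. For $a\in\mathbb R^M$, put

$$
\bar a=\frac1M\sum_j a_j,\qquad \sigma(a)^2=\frac1M\sum_j(a_j-\bar a)^2,\qquad \sigma_+(a)^2=\frac1M\sum_j(a_j-\bar a)_+^2 .
$$

The true and training losses on the sampled tasks form the vectors

$$
\mathbf h_f=\big(h_f(\tau_j)\big)_{j\le M},\qquad \hat{\mathbf h}_f=\Big(\frac1N\sum_i\ell_f(z_i,\tau_j)\Big)_{j\le M}.
$$

The empirical risk $\hat R(f)$ is the mean of $\hat{\mathbf h}_f$. The empirical semi-variance is $\hat V_+(f)=\sigma_+(\hat{\mathbf h}_f)^2$.

**Goal.** We want to bound $R_{\mathcal E'}(f)$ in terms of $\hat R(f)$ and $\hat V_+(f)$, uniformly over the well-behaved members of a class $\mathcal F$.

## 4 Theoretical Analysis

All proofs are in Appendices A and B.

### 4.1 Generalization Bound for the Induced Subclass

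The following definition and assumptions are those of [1].

**Definition 1 (Induced Subclass).** Fix $\rho^{\mathcal I},\rho^{\mathcal M}>0$ and $p^{\mathcal I},p^{\mathcal M}\in[0,1)$. A model $f\in\mathcal F$ belongs to $\mathcal F_{\mathcal A}$ if

- $g_f\le\rho^{\mathcal I}$ on a set $A_f$ of examples with $\Pr[z\notin A_f]\le p^{\mathcal I}$, and
- $\Pr[h_f(\tau)>\rho^{\mathcal M}]\le p^{\mathcal M}$.

**Assumption 1.**

a) All losses lie in $[0,B]$.

b) For $0<\epsilon\le r$, the class $\mathcal F$ is covered by at most $c_0(r/\epsilon)^\nu$ balls of radius $\epsilon$. As in [1, App. F.1], the norm is the supremum over experts, classes and inputs.

c) $\sigma(\mathbf h_f)^2\le\kappa\,\sigma_+(\mathbf h_f)^2$ for all $f\in\mathcal F_{\mathcal A}$.

Since $B,r,c_0,\kappa$ are upper bounds, we normalize them to be at least $1$. This keeps the logarithms below positive. Condition c) concerns the sample, so our statements mean that the probability that c) holds and the conclusion fails is at most $\delta\in(0,1)$.

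**Theorem 1 (Yang et al. [1, Thm. 3]).** *Under Assumption 1, with probability at least $1-\delta$, every $f\in\mathcal F_{\mathcal A}$ and every $\mathcal E'$ satisfy*

$$
R_{\mathcal E'}(f)\lesssim \hat R(f)+\mathfrak{Reg}+\mathfrak{Err}_{approx}+\mathfrak{Err}_{sto}+\Delta^{\mathcal I}+\Delta^{\mathcal M}.
$$

*Here $C_M=2M+2$, $\zeta_1=(C_MBM/\delta)^{1/\nu}r$, $\zeta_2=(C_MN/\delta)^{1/\nu}r$, and*

$$
\mathfrak{Reg}=\sqrt{\frac{\nu\,\hat V_+(f)\log\zeta_1}{(1-\hat p^{\mathcal M})^2M}},\qquad
\mathfrak{Err}_{approx}=\frac{B\,\|\mathcal E-\mathcal E'\|_\infty}{C!},
$$

$$
\mathfrak{Err}_{sto}=\rho^{\mathcal M}\frac{\nu\log\zeta_1}{(1-\hat p^{\mathcal M})M}+\rho^{\mathcal I}\sqrt{\frac{\nu\log\zeta_2}{(1-\hat p^{\mathcal I})N}},
$$

$$
\Delta^{\mathcal I}=\frac{p^{\mathcal I}B^2}{1-p^{\mathcal I}}+\frac{\hat p^{\mathcal I}B^2}{1-\hat p^{\mathcal I}},\qquad
\Delta^{\mathcal M}=\frac{p^{\mathcal M}B}{1-p^{\mathcal M}}+\frac{\hat p^{\mathcal M}B}{1-\hat p^{\mathcal M}}.
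$$

*The implied constant depends only on $\kappa,c_0,C$ and $\mathcal E$. It does not depend on $\mathcal E$ once $M\ge B\nu\log\zeta_1/\rho^{\mathcal I}$.*

In [1], $\hat p^{\mathcal I}$ and $\hat p^{\mathcal M}$ bound the empirical frequencies of the two exceptional events. Here they may be any numbers in $[0,1)$. The statement in [1] has $R$ on the left, while its proof treats $R_{\mathcal E'}$. Theorem 1 includes both. The constant does not depend on the thresholds, so they may shrink with the sample sizes, as in [1, Cor. 1].

We derive Theorem 1 from an inequality with no hidden constants.

**Theorem 2 (Explicit Bound).** *Let Assumption 1 hold, let $0<\epsilon\le r$, and put*

$$
t=2+\log\frac{c_0\,C_M\,(r/\epsilon)^\nu}{\delta}.
$$

*Choose $s$ in either of two ways:*

*(i) $s$ is any upper bound on $\ell_f(z,\tau)$ over $f\in\mathcal F_{\mathcal A}$, $z\in A_f$ and the tasks of $\mathcal E$;*

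*(ii) $s=4\rho^{\mathcal I}+7\kappa Bt/M$.*

*Then, with probability at least $1-\delta$, every $f\in\mathcal F_{\mathcal A}$ satisfies*

$$
e^{-8\epsilon}R(f)\le \hat R(f)+4\sqrt{\frac{\kappa\hat V_+(f)\,t}{M}}+\frac{16\kappa\rho^{\mathcal M}t}{M}+s\sqrt{\frac{2t}{N}}+B(p^{\mathcal I}+p^{\mathcal M}). \tag{2}
$$

Theorem 1 comes from $\epsilon=1$. A finer cover bounds the generalization gap itself.

**Corollary 1 (Coefficient One).** *Take $\epsilon=1/\min\{M,N\}$. On the event of Theorem 2,*

$$
R(f)-\hat R(f)\le 4\sqrt{\frac{\kappa\hat V_+(f)\,t}{M}}+\frac{20\kappa\rho^{\mathcal M}t}{M}+(s+4\rho^{\mathcal I})\sqrt{\frac{2t}{N}}+2B(p^{\mathcal I}+p^{\mathcal M}).
$$

**Remark 1 (The Two Choices of $s$).** The definition in [1] contains both an expectation over tasks and a quantifier over tasks. Definition 1 takes the less restrictive reading, in which only the expectation is bounded. If the loss on $A_f$ is at most $\rho^{\mathcal I}$ for every task, then (i) allows $s=\rho^{\mathcal I}$. Choice (ii) needs only the expectation. Its extra contribution has order $M^{-1}N^{-1/2}$, up to logarithms.

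**Remark 2 (Boundedness).** An exact Dirichlet law approaches the boundary of the simplex, where (1) is unbounded. To meet Assumption 1a), one must keep the label distributions away from the boundary or clip the loss at $B$. Theorem 2 and Corollary 1 hold verbatim for the clipped loss. So does Theorem 1 when $M\ge B\nu\log\zeta_1/\rho^{\mathcal I}$.

### 4.2 Discussions

The two proofs compare as follows.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Using the induced subclass | Conditional concentration lemmas | Truncation |
| Sampling the tasks | Uniform empirical Bernstein theorem of [5] | Markov's inequality for one model |
| Sampling the examples | One uniform bound for the mean and $2M$ for the semi-variance | One lower-tail bound |
| Uniformity | Handled within each deviation bound | One cover, used once |
| Terms mixing $M$ and $N$ | Dropped as lower order | Absent in (i), explicit in (ii) |

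## 5 Conclusion

The DirMixE bound follows from one estimate over tasks and one over examples. They fit together because the first produces a mean–semideviation functional, and the second can treat that functional as an ordinary average.

## Appendix A: Fundamental Inequalities

**Lemma 1 (Multiplicative Stability).** *If each summand in (1) grows by a factor of at most $L\ge1$, then the loss grows by a factor of at most $L$. In particular, $\ell_f\le e^{2\|f-f'\|_\infty}\ell_{f'}$. The same holds after clipping at $B$.*

*Proof.* For $v\ge0$, we have $1+Lv\le(1+v)^L$ and $\min\{Lv,B\}\le L\min\{v,B\}$. ∎

**Lemma 2 (Linearization).** *Let $0\le\theta\le1$ and $\Phi(a)=\bar a+\theta\sigma_+(a)$. For each $a\in\mathbb R^M$, there is a probability vector $w$ such that*

$$
\langle w,a\rangle=\Phi(a),\qquad \langle w,b\rangle\le\Phi(b)\quad\text{for all } b\in\mathbb R^M.
$$

*Consequently, if $L\ge0$ and $a\le Lb$ coordinatewise, then $\Phi(a)\le L\Phi(b)$.*

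*Proof.* Put $v_j=(a_j-\bar a)_+/\sigma_+(a)$, with $v=0$ if $\sigma_+(a)=0$. Then $v\ge0$ and $\frac1M\sum_jv_j^2\le1$, so $\bar v\le1$. Hence the numbers $w_j=(1+\theta(v_j-\bar v))/M$ are nonnegative and sum to $1$. By Cauchy–Schwarz,

$$
\langle w,b\rangle=\bar b+\frac\theta M\sum_jv_j(b_j-\bar b)\le\bar b+\theta\sigma_+(b),
$$

with equality at $b=a$. Finally, $a\le Lb$ gives $\Phi(a)=\langle w,a\rangle\le L\langle w,b\rangle\le L\Phi(b)$. ∎

## Appendix B: Proof of the Main Result

### B.1 Proof of Theorem 2

Set $\theta=4\sqrt{\kappa t/M}$. If $\theta>1$, then (2) follows from $R(f)\le\rho^{\mathcal M}+Bp^{\mathcal M}$. So assume $\theta\le1$, and let $\Phi$ be as in Lemma 2. The first two terms on the right of (2) are exactly $\Phi(\hat{\mathbf h}_f)$. Until the final step, fix one model $f\in\mathcal F_{\mathcal A}$.

**Step 1: Sampling the Tasks.** Write $\rho=\rho^{\mathcal M}$, $u_j=\min\{h_f(\tau_j),\rho\}$, $\mu=\mathbb Eu_1$ and $d=\mu-\bar u$. For each $k\in\{1,\dots,M\}$, the variables $X_j=(\mu-u_j)/(2k\rho)$ are independent, centered and at least $-1/2$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,

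$$
\mathbb E\exp\sum_j(X_j-X_j^2)\le1 .
$$

By Markov's inequality, outside an event of probability at most $Me^{-t}$, we have $\sum_jX_j\le\sum_jX_j^2+t$ for every $k$. This reads

$$
d\le\frac{\sigma(u)^2+d^2}{2k\rho}+\frac{2k\rho t}{M}.
$$

If $d\ge0$, then $d\le\rho$ gives $d^2/(2k\rho)\le d/2$. So, whatever the sign of $d$,

$$
d\le\frac{\sigma(u)^2}{k\rho}+\frac{4k\rho t}{M}.
$$

Choose $k=1+\lfloor\sigma(u)\sqrt{M/t}/(2\rho)\rfloor$, which is at most $M$ because $\sigma(u)\le\rho$. This gives

$$
d\le4\sigma(u)\sqrt{t/M}+4\rho t/M .
$$

Truncation does not increase pairwise distances, and $\sigma(a)^2=\frac1{2M^2}\sum_{i,j}(a_i-a_j)^2$. Hence $\sigma(u)\le\sigma(\mathbf h_f)\le\sqrt\kappa\,\sigma_+(\mathbf h_f)$. Also, $\bar u\le\bar{\mathbf h}_f$ and $R(f)\le\mu+Bp^{\mathcal M}$. Therefore

$$
R(f)\le\Phi(\mathbf h_f)+\frac{4\rho^{\mathcal M}t}{M}+Bp^{\mathcal M}. \tag{3}
$$

**Step 2: Sampling the Examples.** Condition on $\mathcal P$, and take the weights $w$ of Lemma 2 for $a=\mathbf h_f$. They do not depend on $\mathcal S$. Define the nonnegative function

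$$
Y(z)=\mathbf 1[z\in A_f]\sum_jw_j\,\ell_f(z,\tau_j).
$$

The two properties of $w$ give

$$
\Phi(\mathbf h_f)=\langle w,\mathbf h_f\rangle\le\mathbb E_zY+Bp^{\mathcal I},\qquad
\frac1N\sum_iY(z_i)\le\langle w,\hat{\mathbf h}_f\rangle\le\Phi(\hat{\mathbf h}_f).
$$

Suppose that $\mathbb E_zY^2\le s^2$. This is immediate for choice (i), and Step 3 treats choice (ii). Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
\mathbb E_z\,e^{\lambda(\mathbb E_zY-Y)}\le e^{\lambda^2s^2/2}\qquad(\lambda>0).
$$

Take $\lambda=\sqrt{2t/N}/s$ and apply Markov's inequality to the product over the $N$ examples. Except with probability $e^{-t}$, we get $\mathbb E_zY\le\frac1N\sum_iY(z_i)+s\sqrt{2t/N}$, and hence

$$
\Phi(\mathbf h_f)\le\Phi(\hat{\mathbf h}_f)+s\sqrt{2t/N}+Bp^{\mathcal I}. \tag{4}
$$

**Step 3: The Second Moment (only for choice (ii)).** For $z\in A_f$, let $b=(\ell_f(z,\tau_j))_j$ and $W(z)=M(\bar b-2\rho^{\mathcal I})/B$. Set $W=-\infty$ outside $A_f$. Since $\sigma_+(b)^2\le B\bar b$, we have $\Phi(b)\le2\bar b+\theta^2B/4$. As $Y(z)\le\Phi(b)$ on $A_f$,

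$$
Y\le4\rho^{\mathcal I}+\frac BM\,(4\kappa t+2W_+). \tag{5}
$$

The inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E_\tau e^{\ell_f(z,\tau)/B}\le e^{2\rho^{\mathcal I}/B}$ on $A_f$. Thus $\mathbb E_{\mathcal P}\,e^{W(z)}\le1$ for every $z$. By Fubini's theorem and Markov's inequality, $\mathbb E_ze^W\le e^t$ except with probability $e^{-t}$ over $\mathcal P$.

Because $x^2e^{-x}$ decreases for $x\ge2$, we have $W_+^2\le t^2(1+e^{W-t})$. On the event above, this gives $\mathbb E_zW_+^2\le2t^2$. The triangle inequality in $L^2$, applied to (5), yields

$$
(\mathbb E_zY^2)^{1/2}\le4\rho^{\mathcal I}+(4\kappa+2\sqrt2)Bt/M\le s .
$$

**Final Step.** Take the cover in Assumption 1b), and select one member of $\mathcal F_{\mathcal A}$ from each ball that meets $\mathcal F_{\mathcal A}$. The selection does not depend on the samples. Inequalities (3) and (4) hold for all selected models, except with probability at most

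$$
c_0(r/\epsilon)^\nu(M+2)e^{-t}\le\delta .
$$

Each $f\in\mathcal F_{\mathcal A}$ lies within $2\epsilon$ of a selected model $f_0$. By Lemmas 1 and 2,

$$
R(f)\le e^{4\epsilon}R(f_0),\qquad \Phi(\hat{\mathbf h}_{f_0})\le e^{4\epsilon}\Phi(\hat{\mathbf h}_f).
$$

Combining these with (3) and (4) for $f_0$ proves (2). ∎

### B.2 Proof of Theorem 1

Apply Theorem 2 with $\epsilon=1$. Then

$$
t\le(3+\log c_0)\min\{\nu\log\zeta_1,\ \nu\log\zeta_2\},\qquad B(p^{\mathcal I}+p^{\mathcal M})\le\Delta^{\mathcal I}+\Delta^{\mathcal M},
$$

and the factors $1/(1-\hat p)$ only enlarge the claimed bound. It remains to show that we can take $s\lesssim\rho^{\mathcal I}$, and to pass from $\mathcal E$ to $\mathcal E'$.

**The Size of $s$.** If $M\ge B\nu\log\zeta_1/\rho^{\mathcal I}$, choice (ii) gives $s\lesssim\rho^{\mathcal I}$, with a constant depending only on $\kappa$ and $c_0$.

For arbitrary $M$, use choice (i). Apply $\ell_f\le B$ in (1) to one model and one example from each class. This shows that the ratios $P[y]/P[c]$ have a finite supremum $\Lambda$ over the tasks of $\mathcal E$. By Lemma 1, $\ell_f(z,\tau)\le\Lambda^2\ell_f(z,\tau')$ whenever $\tau$ and $\tau'$ use the same expert. Let $\pi$ be the smallest positive probability of an expert. Integrating over such $\tau'$ gives $\pi\,\ell_f(z,\tau)\le\Lambda^2g_f(z)$. So $s=\Lambda^2\rho^{\mathcal I}/\pi$ is admissible, and $\Lambda^2/\pi$ depends only on $\mathcal E$.

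**The Shift.** In its first $C-1$ coordinates, the simplex has volume $1/(C-1)!$. Since the conditional risk given $P$ lies in $[0,B]$,

$$
R_{\mathcal E'}(f)-R(f)\le\frac{B\,\|\mathcal E-\mathcal E'\|_\infty}{(C-1)!}=C\cdot\mathfrak{Err}_{approx}.
$$

This is the only place where the constant depends on $C$. The factor arises because [1] takes the volume to be $1/C!$. ∎

### B.3 Proof of Corollary 1

Definition 1 gives both $R(f)\le\rho^{\mathcal M}+Bp^{\mathcal M}$ and $R(f)\le\rho^{\mathcal I}+Bp^{\mathcal I}$. Use the first if $M\le N$, and the second otherwise. Since $1-e^{-8\epsilon}\le\min\{1,8\epsilon\}$,

$$
(1-e^{-8\epsilon})R(f)\le\frac{8\rho^{\mathcal M}}M+\frac{8\rho^{\mathcal I}}N+B(p^{\mathcal I}+p^{\mathcal M}).
$$

Add this to (2) and use $t\ge2$ and $\kappa\ge1$. ∎
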